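# One price ceiling: a short solution of the shared-revenue Bertrand game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shared-revenue Bertrand game of Pabari et al., a retailer competes on price with a lower-cost seller and collects a fraction of that seller's revenue. We give a short proof of their classification of the pure equilibria of the pricing stage, for demand that is concave, differentiable and strictly decreasing. The proof rests on one observation: the fee needed to stop the retailer from undercutting a price increases with that price. Each fee therefore determines a single price ceiling, and one formula gives the equilibria for all costs and fees. A second formula gives the admissible, Pareto optimal outcomes when ties go to the seller. Here admissibility must allow limits of undominated prices, as the original price intervals implicitly do. We also derive sharp bounds on what the retailer can earn by choosing the fee, correcting the original upper bound.

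## 1 Introduction

### 1.1 Motivation

A store that hosts an independent seller can earn money from a product in two ways. It can make the sale itself, or it can let the seller make the sale and take a commission. Undercutting the seller thus has a cost that ordinary price competition lacks.

Pabari et al. [2025] model this situation. Their main result determines who sells, and at what price, for every fee (their Sections 3.4 and 4.3). The answer involves five threshold fees and two cost regimes. Its proof, in their Appendices C–E, checks four deviation conditions for each of four kinds of price pair. It then orders the endpoints of the resulting intervals and applies two refinements region by region. We show that the game can be solved and refined without first dividing up the parameter space.

### 1.2 Overview

The players are a *retailer* with unit cost $c_r$ and a *seller* with unit cost $c_s<c_r$.

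> **Shared-Revenue Bertrand Game**
>
> 1. The retailer announces a referral fee $\alpha\in(0,1)$.
> 2. The seller stays or leaves.
> 3. Both set prices at once. A seller who stayed pays the retailer the fraction $\alpha$ of its revenue.

The main result concerns the *staying subgame*, which we define in Section 2 along with the assumptions on demand. In Section 3 we construct the ceiling and find all pure Nash equilibria, for any fixed division of demand at a tie (Theorem 1). In Section 4 we give ties to the seller and find the refined outcomes (Theorem 2). The original tables follow by substitution, because their regimes record which of three prices is smallest. Sections 5 and 6 give short applications to the first two stages.

The complete proof of the main result is in Appendices B–D. It uses only one-variable calculus and no result of the original paper.

### 1.3 Related work

The model, the classification and the choice of refinements are due to Pabari et al. [2025], and we know of no other proof of their result. They already compare the retailer's commission with its best profit from undercutting, and our dominance comparisons are a condensed form of theirs. We add the observation that the first comparison changes sign exactly once, and the uniform argument that this allows.

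The idea that a firm which earns money from a rival's sales treats that income as an opportunity cost is familiar from access pricing; see Sappington [2005]. Marketplaces that compete with their own sellers are studied by Hagiu, Teh and Wright [2022] and by Hervas-Drane and Shelegia [2025]. Ding et al. [2025] study a sequential variant with inventories, also giving ties to the seller.

Finally, a game with a continuum of actions may have no equilibrium in undominated strategies. We use the usual remedy of allowing limits of such strategies, following the idea of limit admissibility in Simon and Stinchcombe [1995].

## 2 Preliminaries

> **Staying Subgame**
>
> **Parameters.** Demand $q$, costs $c_r,c_s$, fee $\alpha$, tie share $\beta\in[0,1]$.
>
> **Gameplay.** The retailer and the seller simultaneously choose prices $x,y\in[0,1]$, respectively. The lower price serves all demand. At a tie, the retailer serves the fraction $\beta$.

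All strategies are pure.

### 2.1 Assumptions

We assume the following throughout.

- **(I)** Demand $q$ is continuous, concave and strictly decreasing on $[0,1]$, differentiable on $(0,1)$, and satisfies $q(1)=0$.
- **(II)** $0<c_s<c_r<1$ and $0<\alpha<1$.

This covers the normalized strictly concave, twice differentiable demand of Pabari et al., and also linear demand.

### 2.2 Payoffs and key prices

Put
$$a=\frac{c_s}{1-\alpha}\;<\;b=\frac{c_r}{1-\alpha},$$
$$R(p)=(p-c_r)q(p),\qquad F(p)=\alpha p\,q(p),\qquad S(p)=(1-\alpha)(p-a)q(p).$$
The payoffs of the retailer and the seller are $(R(p),0)$ if the retailer serves at price $p$, and $(F(p),S(p))$ if the seller does. Thus $a$ is the seller's breakeven price. The price $b$ is the retailer's indifference price, since
$$F(p)-R(p)=(1-\alpha)(b-p)q(p).\tag{1}$$

We need one standard fact about monopoly pricing, proved in Appendix B.

**Lemma 1.** *For $c\ge0$, the function $(p-c)q(p)$ increases strictly on $[0,m(c)]$ and decreases strictly on $[m(c),1]$, for some $m(c)$. The map $m$ is strictly increasing on $[0,1]$. We have $c<m(c)<1$ for $c<1$, and $m(c)=1$ for $c\ge1$.*

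The two monopoly prices are $r^*=m(c_r)$ and $s^*=m(a)$, and we write $R^*=R(r^*)>0$. Since $m(0)<r^*$, revenue $pq(p)$ decreases strictly on $[r^*,1]$, and so does $F$. Let $p^\dagger$ denote the largest solution of $F(p)=R^*$, when there is one.

Below, "between" includes the endpoints. Two quantities with the same sign are both positive, both zero or both negative.

## 3 Equilibrium analysis

### 3.1 The price ceiling

The most the retailer can earn by serving the market at a price no higher than $p$ is
$$M(p)=R(\min\{p,r^*\}).$$

**Lemma 2.** *There is a price $T\in(0,1)$ such that $F(p)-M(p)$ has the sign of $T-p$ for every $p\in[0,1]$. It lies between $b$ and $r^*$. It equals $b$ if $b\le r^*$, and equals $p^\dagger$ if $b\ge r^*$.*

*Proof sketch.* The ratio $M(p)/(pq(p))$ is the fee that just deters undercutting at $p$. It is strictly increasing, and $T$ is the point where it equals $\alpha$. Details are in Appendix B. ∎

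### 3.2 Deriving the Nash equilibria

**Theorem 1.** *Assume (I) and (II), and let $\beta\in[0,1]$. The pure Nash equilibria $(x,y)$ are exactly the following.*

- **(S)** *The seller serves all demand, $y=\min\{x,s^*\}$, and $a\le y\le T$. If $x=y$, this requires $\beta=0$.*
- **(R)** *The retailer serves all demand, $x=r^*\le a$, and $y\ge T$.*

*In particular, no equilibrium splits the market.*

*Proof sketch.* Each player compares conceding the market with the best way of taking it. The seller's comparison switches at $a$ and the retailer's at $T$. The full proof is in Appendix C.1. ∎

### 3.3 Threshold fees

Theorem 1 is already a complete answer. To express it in the original form, we translate comparisons of prices into comparisons of fees.

**Lemma 3.** *There are $v\in(0,1)$ and $w\in(r^*,1)$, independent of $\alpha$, such that each difference below has the sign of $\alpha$ minus the threshold beside it.*

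| Difference | Threshold |
|---|---|
| $b-r^*$ | $\alpha_r^\dagger=1-c_r/r^*$ |
| $a-r^*$ | $\alpha_{r^*}=1-c_s/r^*$ |
| $s^*-r^*$ | $\alpha_{s^*,r^*}=1-c_s/c_r$ |
| $b-s^*$ | $\alpha_{s^*}=1-c_r/v$ |
| $a-T$ | $\alpha_s^\dagger=1-c_s/w$ |

The proof is in Appendix C.2, which also checks that these are the thresholds of Pabari et al. Now set
$$\ell=\min\{b,s^*,r^*\},\qquad u=\min\{s^*,T\}.$$
Lemma 2 gives $\ell\le u$, and Lemmas 2 and 3 give the following table.

**Table 1. The three regimes.**

| $\ell$ equals | exactly when | and then |
|---|---|---|
| $b$ | $\alpha\le\alpha_-:=\min\{\alpha_{s^*},\alpha_r^\dagger\}$ | $u=T=b$ |
| $s^*$ | $\alpha_{s^*}\le\alpha\le\alpha_{s^*,r^*}$ | $u=s^*$ |
| $r^*$ | $\alpha\ge\alpha_+:=\max\{\alpha_{s^*,r^*},\alpha_r^\dagger\}$ | $T=p^\dagger$, $u=\min\{s^*,p^\dagger\}$ |

To order the thresholds, apply the third and fourth rows of Lemma 3 at $\alpha=\alpha_r^\dagger$, where $b=r^*$. They show that $\alpha_r^\dagger-\alpha_{s^*}$ has the sign of $\alpha_{s^*,r^*}-\alpha_r^\dagger=c_r/r^*-c_s/c_r$. This gives the two original cost cases.

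- **Case (i),** $c_s\le c_r^2/r^*$. Here $\alpha_-=\alpha_{s^*}$ and $\alpha_+=\alpha_{s^*,r^*}$.
- **Case (ii),** $c_s\ge c_r^2/r^*$. Here $\alpha_-=\alpha_+=\alpha_r^\dagger$. The middle regime is empty unless $c_s=c_r^2/r^*$.

In both cases $\alpha_+<\alpha_{r^*}<\alpha_s^\dagger$, because $c_s<c_r<r^*<w$.

### 3.4 Summary of Nash equilibria

Take $\beta=0$, as the original summary does. Write
$$D(t)=\{(p,p):a\le p\le t\},\qquad H=[s^*,1]\times\{s^*\}.$$
Family (S) consists of $D(u)$, together with $H$ when $s^*\le T$. It is nonempty exactly when $a\le T$, that is, when $\alpha\le\alpha_s^\dagger$. Family (R) is nonempty exactly when $\alpha\ge\alpha_{r^*}$. Substituting Table 1 gives the classification in Section 3.4 of Pabari et al.

**Equilibrium price configurations.** The equilibrium set is the union of all rows that apply.

| Condition | Pairs $(x,y)$ |
|---|---|
| $\alpha\le\alpha_-$ | $D(b)$ |
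| Case (i) and $\alpha_-\le\alpha\le\alpha_+$ | $D(s^*)\cup H$ |
| $\alpha_+\le\alpha\le\alpha_s^\dagger$ and $s^*\le p^\dagger$ | $D(s^*)\cup H$ |
| $\alpha_+\le\alpha\le\alpha_s^\dagger$ and $p^\dagger\le s^*$ | $D(p^\dagger)$ |
| $\alpha\ge\alpha_{r^*}$ | $\{r^*\}\times[p^\dagger,1]$ |

For $\beta>0$, delete the pairs with $x=y$.

## 4 Refining the equilibria

From now on $\beta=0$.

### 4.1 Admissibility

Call a price *admissible* if it lies in the closure of the set of prices that no other price weakly dominates. An equilibrium is admissible if both of its prices are.

**Lemma 4.** *The retailer's admissible prices are the points of $[0,1]$ between $b$ and $r^*$. The seller's admissible prices form the interval $[\min\{a,1\},s^*]$.*

The proof is in Appendix D.1. These closed intervals are exactly the ones Pabari et al. use. Their verbal definition omits the closure, but their result needs it. Appendix D.3 determines what changes without it.

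### 4.2 Relative Pareto optimality

Call an admissible equilibrium *refined* if no Nash equilibrium is weakly better for both players and strictly better for one. Our proof gives the same answer if the comparison is made only with admissible equilibria.

### 4.3 Equilibrium outcomes

An *outcome* records who serves demand and at what price.

**Theorem 2.** *Assume (I), (II) and $\beta=0$, with admissibility as in Section 4.1. The outcomes of refined equilibria are exactly the following.*

- *If $a\le T$: the seller serves at any price in $[\max\{a,\ell\},u]$.*
- *If $a\ge T$: the retailer serves at $r^*$.*

*Proof sketch.* Admissibility puts the floor $\ell$ under the seller's price. Above that floor the players rank prices in opposite orders. Family (R) survives only when no equilibrium gives the seller a positive profit. The full proof is in Appendix D.2. ∎

Substituting Table 1 gives the classification in Section 4.3 of Pabari et al.

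**Equilibrium outcomes.**

| Condition | Who serves | Price |
|---|---|---|
| $\alpha\le\alpha_-$ | seller | $b$ |
| Case (i) and $\alpha_-\le\alpha\le\alpha_+$ | seller | $s^*$ |
| $\alpha_+\le\alpha\le\alpha_s^\dagger$ | seller | any in $[\max\{r^*,a\},\min\{s^*,p^\dagger\}]$ |
| $\alpha\ge\alpha_s^\dagger$ | retailer | $r^*$ |

## 5 Choosing the referral fee

Suppose that the seller must stay, and let a rule $\rho$ select a refined equilibrium for each fee. Let $\Pi(\rho)$ be the supremum of the retailer's payoff over all fees. For an arbitrary rule we do not claim that it is attained. Recalling that $s^*$ depends on $\alpha$, put
$$G=\sup_{0<\alpha<1}\alpha s^*q(s^*),\qquad V=(r^*-c_s)q(r^*)>R^*.$$

**Corollary 1.** *Every such rule satisfies*
$$\max\{G,R^*\}\le\Pi(\rho)\le\max\{G,V\}.$$
*Always selecting the highest price gives equality on the left, and always selecting the lowest gives equality on the right.*

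The proof is in Appendix E. The lower bound is that of Pabari et al. Their Section 5.3 states the upper bound as $V$ alone, which can fail. Take $q(p)=1-p^2$, $c_s=1/8$ and $c_r=9/10$. The fee $\alpha=1/2$ gives $s^*=2/3$, so $G\ge5/27>0.18$. But $r^*>9/10$ gives $V<\frac78\cdot0.19<0.17$.

## 6 The seller's outside option

In the model of Pabari et al., a seller who leaves bears an extra unit cost $\delta\in(0,c_r-c_s)$ and meets the retailer in ordinary Bertrand competition. We take their continuation payoffs as given. The retailer gets $0$, and the seller gets
$$L=\max_{p\le c_r}\,(p-c_s-\delta)q(p).$$

**Corollary 2.** *Suppose that staying is always followed by a refined equilibrium. At every fee $\alpha<\delta/c_r$, the seller strictly prefers to stay and the retailer earns a positive payoff. Hence the seller stays on the path of every such subgame perfect equilibrium.*

The proof is in Appendix E.

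## 7 Conclusion and future work

The prices $b$ and $p^\dagger$ are two branches of one ceiling. Once they are treated as a single price, the equilibria and their refinements can be found for all fees at once, and the threshold fees are needed only to display the answer. Natural next questions are whether a similar ceiling describes mixed equilibria, or markets with several sellers.

## A Notation table

| Here | Pabari et al. | Meaning |
|---|---|---|
| $x,\ y$ | $p_r,\ p_s$ | posted prices |
| $a,\ b$ | $p_{s_{\rm ind}},\ p_{r_{\rm ind}}$ | indifference prices |
| $r^*,\ s^*$ | $p_{r^*},\ p_{s^*}$ | monopoly prices |
| $R,\ F,\ S$ | $\pi_{r,r},\ \pi_{r,s},\ \pi_{s,s}$ | retailer's profit, commission, seller's profit |
| $c_r^2/r^*$ | $c_{s^*}$ | boundary between the cost cases |
| $T$ | none | price ceiling |

The price $p^\dagger$ and the five threshold fees keep their original names.

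## B Key prices and lemmas

**Proof of Lemma 1.** By (I), $-q'$ is positive, nondecreasing and continuous on $(0,1)$. So $h=-q/q'$ is positive, continuous and strictly decreasing there, and extends continuously by $h(1)=0$. Hence $p-h(p)$ increases strictly from negative values to $1$. The derivative of $(p-c)q(p)$ has the sign of $c-(p-h(p))$. All the claims follow, with $m(c)$ the solution of
$$p-h(p)=\min\{c,1\}.\tag{2}$$
∎

**Proof of Lemma 2.** On $(0,1)$,
$$\frac{M(p)}{p\,q(p)}=\begin{cases}1-c_r/p,&p\le r^*,\\[2pt] R^*/(p\,q(p)),&p\ge r^*.\end{cases}$$
Revenue decreases strictly to $0$ on $[r^*,1]$, so this ratio increases continuously and strictly from $-\infty$ to $+\infty$. Let $T$ be the point where it equals $\alpha$. This proves the sign claim on $(0,1)$. The claim also holds at the endpoints, where $F=0$ and $M(0)<0<M(1)$.

If $b\le r^*$, the ratio equals $\alpha$ at $b$, so $T=b$. If $b\ge r^*$, then (1) gives $F(r^*)\ge M(r^*)$, so $T\ge r^*$. Then $F(T)=R^*\ge R(T)$, and (1) gives $T\le b$. Finally $F<R^*$ beyond $T$, so $T=p^\dagger$. ∎

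## C Equilibrium analysis: proofs

### C.1 Proof of Theorem 1

The suprema of the retailer's payoff against $y$ and of the seller's payoff against $x$ are, respectively,
$$\max\{F(y),\,M(y)\}\qquad\text{and}\qquad\max\{0,\,S(\min\{x,s^*\})\}.\tag{3}$$
The first entries come from pricing above the rival and the second from pricing below. A tie averages the payoffs from conceding and from serving at the rival's price, so it cannot do better. The formulas remain valid at the boundary: against price $0$ the second entry is smaller than the first, and against price $1$ a tie attains the first entry.

The pair $(1,1)$ is in neither family, and it is not an equilibrium because $R^*>0$. Every other pair falls into one of two cases.

*The seller serves all demand.* Here $y\le x$ and $y<1$. By (3) and Lemma 2, the retailer's payoff $F(y)$ is optimal exactly when $y\le T$. The unique maximizer of $S$ on $[0,x]$ is $\min\{x,s^*\}$. So the seller's payoff $S(y)$ is optimal exactly when $y=\min\{x,s^*\}$ and $y\ge a$. This is (S).

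*The retailer serves a positive share.* Here $x\le y$ and $x<1$. If $x>a$, then $S(x)>0$ and the seller gets less than $S(x)$, which is not optimal. So an equilibrium has $x\le a<b$. By (1), a tie would then pay the retailer less than $F(x)$, so an equilibrium also has $x<y$.

Given $x\le a$ and $x<y$, the seller's payoff $0$ is optimal. The retailer's payoff is optimal exactly when $R(x)=M(y)\ge F(y)$, that is, when $x=r^*$ and $y\ge T$. This is (R). The inequalities in (R) do imply $x<y$, because $r^*\le a<b$ gives $F(r^*)>M(r^*)$ and hence $r^*<T$. ∎

### C.2 Proof of Lemma 3

The first two rows restate the definitions of $a$ and $b$. The third holds because $s^*-r^*=m(a)-m(c_r)$ has the sign of $a-c_r$.

*Fourth row.* The function $(1-c_s/c_r)p-h(p)$ increases strictly from negative to positive values, so it has a unique root $v\in(0,1)$. For $b\le1$, equation (2) shows that $b-s^*$ has the sign of
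$$b-h(b)-a=(1-c_s/c_r)\,b-h(b),$$
which is the sign of $b-v$. For $b>1$, both $b-s^*$ and $b-v$ are positive. Finally, $b-v$ has the sign of $\alpha-(1-c_r/v)$.

*Fifth row.* Since $m(c_s)<r^*$, the function $(p-c_s)q(p)$ decreases strictly on $[r^*,1]$, from a value above $R^*$ to $0$. Let $w\in(r^*,1)$ be the point where it equals $R^*$. For $a\le1$, the identity $\alpha a=a-c_s$ gives
$$F(a)-M(a)=(a-c_s)q(a)-M(a).$$
This is positive when $a\le r^*$, and has the sign of $w-a$ when $r^*\le a\le1$. By Lemma 2, $a-T$ therefore has the sign of $a-w$. The same holds for $a>1$, where both are positive. Finally, $a-w$ has the sign of $\alpha-(1-c_s/w)$. ∎

These thresholds agree with the original definitions. When $\alpha_{s^*}$ is positive, it is the unique fee satisfying $\alpha=1-c_r/s^*$. The fee $\alpha_s^\dagger$ is the largest one with $F(a)=R^*$.

## D Refining the equilibria: proofs

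### D.1 Proof of Lemma 4

*Seller.* A price below $\min\{a,1\}$ loses money whenever it sells, so the price $1$ dominates it. If $a\ge1$, this leaves $1$ as the only undominated price. Let $a<1$. A price above $s^*$ is dominated by $s^*$, which sells at least as often and earns the strictly largest, positive profit. Each $y\in(a,s^*]$ is the unique best reply to $x=y$, and so is undominated.

*Retailer.* The gain from raising the price from $x$ to $x'>x$ is
$$\begin{cases}0,&y\le x,\\ F(y)-R(x),&x<y\le x',\\ R(x')-R(x),&y>x'.\end{cases}\tag{4}$$
If $x'=\min\{b,r^*\}$, the last two entries are positive, since $F(y)\ge R(y)>R(x)$ on $(x,x']$. If $x=\max\{b,r^*\}$, they are negative, since $F(y)\le R(y)<R(x)$ there. So every price not between $b$ and $r^*$ is dominated.

For the converse, note that (4) equals $R(x')-R(x)$ at $y=1$. As $y\downarrow x$ it tends to $F(x)-R(x)$, which has the sign of $b-x$. Consider a price $z\in[0,1]$.

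- If $b<z\le r^*$, then $z$ strictly beats each lower price at $y=1$, and each higher price at $y$ just above $z$.
- If $r^*\le z\le b$, then $z$ strictly beats each higher price at $y=1$, and each lower price $x$ at $y$ just above $x$.

These prices are therefore undominated. Taking closures completes the proof. ∎

### D.2 Proof of Theorem 2

*Admissible prices in (S).* An admissible equilibrium in (S) has $x\ge\min\{b,r^*\}$, so $y=\min\{x,s^*\}\ge\ell$. Hence $y\in[\max\{a,\ell\},u]$. Conversely, given $y$ in this interval, put
$$x=\max\{y,\min\{b,r^*\}\}.$$
Since $y\le T\le\max\{b,r^*\}$, the price $x$ lies between $b$ and $r^*$. Also $\min\{x,s^*\}=\max\{y,\ell\}=y$. So $(x,y)$ is an admissible equilibrium.

*Comparisons within (S).* Fix such a $y$. An equilibrium with a lower selling price is strictly worse for the seller, because $y\le s^*$. One with a higher selling price exists only if $\ell<u$, which forces $\ell=r^*$ by Table 1. It is then strictly worse for the retailer, because $F$ decreases strictly on $[r^*,1]$.

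*Comparisons with (R).* Family (R) exists only if $r^*\le a$, and it always pays $(R^*,0)$. In that event every equilibrium in (S) pays
$$F(y)\ge M(y)=R^*\qquad\text{and}\qquad S(y)\ge0.$$
So (R) never Pareto dominates (S), and every admissible equilibrium in (S) is refined.

If $a<T$, then $a<u$. The admissible equilibrium at price $u$ has $S(u)>0$, so it Pareto dominates every equilibrium in (R).

If $a\ge T$, then (S) can contain only the selling price $y=a=T$, which pays $(M(T),0)$. As $M(T)\le R^*$, nothing Pareto dominates (R). Moreover $b>a\ge T\ge\min\{b,r^*\}$ gives $r^*\le a$, and $s^*\ge\min\{a,1\}\ge T$. So $(r^*,s^*)$ is an admissible equilibrium in (R). ∎

### D.3 Admissibility without the closure

This subsection is not needed for the theorems. By Appendix D.1, only two admissible prices can be dominated.

1. The seller's price $a$, when $a<1$, always pays $0$ and is dominated by $s^*$.
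2. The retailer's price $b$, when $b<r^*$, is dominated exactly when $b<m(0)$. In that case (4) and $R(b)=F(b)$ show that $m(0)$ dominates it. Otherwise $F(y)<F(b)$ for $y>b$. Then $b$ beats each higher price at $y$ just above $b$, and each lower price at $y=1$.

So insisting on undominated prices changes Theorem 2 in two ways. It removes the outcome in which the seller serves at $a$. It also leaves no equilibrium at all when $b<m(0)$, since $(b,b)$ is then the only admissible one. All other outcomes remain, through the equilibria constructed in Appendix D.2.

## E The fee and the outside option: proofs

**Proof of Corollary 1.** By Theorem 2 and Table 1, a refined outcome pays the retailer one of four amounts:

- $R^*$, if the retailer serves;
- $F(b)=R(b)\le R^*$;
- $F(s^*)\le G$;
- $F(p)$ with $p\ge\max\{a,r^*\}$, in which case $F(p)\le F(p)+S(p)=(p-c_s)q(p)\le V$.

This proves the upper bound.

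Any fee above $\alpha_s^\dagger$ pays $R^*$. If some fee has $F(s^*)>R^*$, then Lemma 2 gives $s^*<T$, so $a<u=s^*$. Since $F$ is nonincreasing on $[\ell,u]$, every refined outcome at that fee pays at least $F(s^*)$. This proves the lower bound.

The highest-price rule pays $F(s^*)\le G$, or $F(T)=M(T)\le R^*$, or $R^*$. So it meets the lower bound. At $\alpha=\alpha_{r^*}$, the lowest-price rule has the seller serve at $a=r^*$, which pays the retailer $V$. Together with the lower bound, this shows that it meets the upper bound. ∎

**Proof of Corollary 2.** Let $\alpha<\delta/c_r$. Then $\alpha<1-c_s/c_r<\alpha_s^\dagger$, so the seller serves at some price $y\in[\ell,u]$, and the retailer earns $F(y)>0$. Let $p\le c_r$ attain $L$. Since $\min\{c_r,s^*\}\le\ell\le y\le s^*$,
$$S(y)\ge S(\min\{c_r,s^*\})\ge S(p)=L+(\delta-\alpha p)q(p)>L.$$
So the seller strictly prefers to stay. A fee at which the seller leaves pays the retailer $0$, and hence cannot be optimal. ∎
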